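# Learning the weights in smoothed least absolute deviation regression: symmetric outliers at arbitrary leverage points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear model with $n$ observations and $p\le n$ coefficients. The design and the sizes of the errors are arbitrary, and the signs of the errors are independent and fair. Outliers may therefore form a majority and may occupy every leverage point. We construct a randomized, smoothed least absolute deviation (LAD) estimator whose weights are learned during the fit. Suppose that the covariate and coefficient vectors have norm at most $2^B$, and count errors below $2^{-B}$ as having size $2^{-B}$. The estimator uses $\mathrm{poly}(n,B)$ arithmetic operations. For every $\epsilon\in(0,1]$, its residuals reproduce the true errors to relative accuracy $\epsilon$, apart from $O(\epsilon^{-1}\sqrt{pn}\log^2(2nB))$ observations in expectation. When $n/p$ exceeds a constant, this worst-case bound is optimal up to the logarithmic factor. We derive consequences for outlier detection, coefficient estimation and exact recovery. We also exhibit a design on which LAD with any pre-assigned weights fails, with probability at least $1/2$, under at most $n/p+1$ such outliers.

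AMS 2000 subject classifications: Primary 62F35, 62J05; secondary 68Q25.

Keywords and phrases: Leverage points, Outlier detection, Polynomial time, Robust regression, Weighted least absolute deviation.

## 1. INTRODUCTION

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ be fixed, with $p\le n$, and suppose that we observe

$$y_i=\mathbf x_i'\boldsymbol\beta^*+e_i,\qquad 1\le i\le n. \tag{1}$$

Gao and Feng [9] model outliers through unknown weights. We write their model as $e_i=\xi_i/w_i^{*2}$, where the $\xi_i$ are i.i.d., $w_i^*=1$ for a normal observation, and $w_i^*$ is small on an unknown outlier set $\mathcal O$. The $\xi_i$ need not have a variance. The set $\mathcal O$ is not random, and it may contain all the leverage points.

The usual way to protect least absolute deviation (LAD) regression against leverage is to weight the observations according to the design [10]. Gao and Feng argued that such pre-assigned weights are inadequate, and that weights should be estimated together with the coefficients. Their penalized weighted LAD estimator does so. Its consistency theorem, however, assumes a suitable initial estimator and penalty levels that already separate $\mathcal O$ from its complement. This leaves open whether any efficient procedure can learn adequate weights from the data alone when the design and the outlier set are both arbitrary.

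The efficient methods known to us restrict one of the two. For symmetric errors, d'Orsi, Novikov and Steurer [6] obtain optimal rates when the column space of the design contains no nearly sparse vector; see also [2]. Compton and Schramm [4] treat unknown heteroscedasticity with randomly drawn covariates. Covariate filtering [18] allows arbitrary outliers, but needs regular clean covariates and a small contamination rate.

General designs are treated in [3, 5], where the outliers may take any values but must occur at *random positions*. The method of [5] is LAD with design-based weights, and its guarantee needs about $p^3$ observations. When positions and values are both adversarial, the subspace recovery method of Hardt and Moitra [11], applied to a hyperplane, tolerates a fraction of order $1/p$ of outliers. They also give evidence that their subspace recovery threshold cannot in general be improved efficiently.

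We show that *random signs alone are enough*. Our estimator, sequentially weighted LAD (SWLAD), is computed by Newton steps on a smoothed LAD criterion. Whatever the design and the error sizes, it estimates all but about $\sqrt{pn}$ of the errors to within half of their own size. Its median relative error is about $\sqrt{p/n}$. These statements hide logarithmic factors and assume a known numerical range $[2^{-B},2^B]$, which enters the error bound only through $\log B$. The estimator needs no initial fit, noise scale or trimming fraction.

Section 2 describes the method. Section 3 states the main theorem and its consequences. Section 4 shows that the order $\sqrt{pn}$ is unavoidable and that pre-assigned weights cannot attain it. Section 5 contains a discussion, and Section 6 contains the proofs.

## 2. SWLAD: METHOD AND IMPLEMENTATION

We smooth the absolute value by Fair's loss [8],

$$\rho(t)=|t|-\log(1+|t|),\qquad \rho'(t)=\frac{t}{1+|t|},\qquad \rho''(t)=\frac1{(1+|t|)^2}.$$

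For an integer $B\ge1$, the method builds a convex criterion

$$L(\boldsymbol\beta)=\frac{\|\boldsymbol\beta\|_2^2}{2\cdot4^{B}}+\sum_{(i,s)\in\mathcal A}\mu_i\,\rho\Big(\frac{\widetilde y_{is}-\mathbf x_i'\boldsymbol\beta}{s}\Big). \tag{2}$$

Here $\mathcal A$ is a growing set of pairs of an observation $i$ and a scale $s>0$. The multipliers satisfy $\mu_i\ge1$, and $\widetilde y_{is}$ is a slightly perturbed copy of $y_i$. Each term is a smoothed absolute deviation with weight $\mu_i/s$. Write

$$\mathbf H(\boldsymbol\beta)=\nabla^2L(\boldsymbol\beta)=4^{-B}\mathbf I+\sum_{(i,s)\in\mathcal A}\frac{\mu_i\mathbf x_i\mathbf x_i'}{(s+|\widetilde y_{is}-\mathbf x_i'\boldsymbol\beta|)^2}, \tag{3}$$

and let $\nu(\boldsymbol\beta)=\{\nabla L(\boldsymbol\beta)'\mathbf H(\boldsymbol\beta)^{-1}\nabla L(\boldsymbol\beta)\}^{1/2}$ be the Newton decrement.

### 2.1 Choice of candidate weights

Set

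$$\ell=\lceil\log_2(2nB)\rceil,\qquad M=2^{4\ell},\qquad J=16\ell+1,\qquad K=2B+8\ell+1 .$$

Give each observation two independent random labels: $\phi_i$, uniform on $\{0,\dots,J-1\}$, and $\mu_i$, uniform on $\{1,2,4,\dots,2^{\ell-1}\}$. The pool of candidates is

$$\mathcal P=\{(i,2^\kappa):\ 1\le i\le n,\ -B\le\kappa\le K,\ \kappa\equiv\phi_i\ (\mathrm{mod}\ J)\}.$$

It has at most $T=3nB$ elements, which we list in lexicographic order. Consecutive scales of one observation have ratio $2^J=2M^4$.

### 2.2 Model implementation

**Algorithm 1** SWLAD for a given $\lambda$

1. Draw the labels and form $\mathcal P$. Set $\mathcal A=\emptyset$ and $\widehat{\boldsymbol\beta}=\mathbf 0$.
2. Find the first pair $(i,s)\in\mathcal P$ satisfying
$$\mu_i^2\,\mathbf x_i'\mathbf H(\widehat{\boldsymbol\beta})^{-1}\mathbf x_i\le\lambda s^2. \tag{4}$$
If there is none, output $\widehat{\boldsymbol\beta}$ and stop.
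3. *Examine* this pair: remove it from $\mathcal P$, and independently draw $A\sim\mathrm{Unif}[M^2,2M^2]$ and $U\sim\mathrm{Unif}[-1,1)$.
4. If $|y_i-\mathbf x_i'\widehat{\boldsymbol\beta}|\le As$, *admit* the pair: add it to $\mathcal A$ with $\widetilde y_{is}=y_i+sU/M$. Then update $\widehat{\boldsymbol\beta}$ by Newton steps for the new $L$ until $\nu(\widehat{\boldsymbol\beta})\le1/M$.
5. Return to step 2.

*Remark 1*: Condition (4) bounds a leverage computed from (3). An observation with a large residual contributes little to (3), so the weights depend on the responses as well as the design.

*Remark 2*: An accurate observation must be reused at many scales. Reuse would ordinarily correlate its weight with the sign of its error. The wide gaps between its scales prevent this. At all its scales but one, the error is either concealed by the perturbation or so large that the pair is rejected whatever the sign. The random shifts $\phi_i$ ensure that other observations cover the gaps.

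*Remark 3*: Several ingredients have precedents. The Newton estimates are those of self-concordant analysis [17], used for sequential prediction in [1]. Weighting by a reciprocal confidence width is used for contextual bandits in [12]. Added noise and random thresholds are familiar from adaptive data analysis [7] and reproducible learning [14], and shifted grids from [13].

### 2.3 Tuning parameter selection

The *default choice* is $\lambda=\sqrt{p/n}/16$. It uses no information about the errors. If at most $q$ errors are known to be nonzero, with $p\le q\le n$, one may take $\lambda=\sqrt{p/q}/16$.

## 3. ESTIMATION AND OUTLIER DETECTION

We use two conditions.

(A1) Given $|e_1|,\dots,|e_n|$, the signs of the nonzero errors are independent and uniform on $\{-1,1\}$.

(A2) $\|\boldsymbol\beta^*\|_2\le2^B$ and $\max_i\|\mathbf x_i\|_2\le2^B$.

Condition (A1) covers independent symmetric errors with arbitrary, different distributions. It also allows an adversary who knows the design and $\boldsymbol\beta^*$ to choose every $|e_i|$. The errors need not be bounded.

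Put $\bar e_i=\max(|e_i|,2^{-B})$ and

$$N(\epsilon)=\#\{i:\ |\mathbf x_i'(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)|\ge\epsilon\,\bar e_i\}.$$

Thus $N(\epsilon)$ counts the residuals that fail to reproduce the true error to relative accuracy $\epsilon$. Expectations are over the errors and the algorithm. The letters $c,C$ denote positive absolute constants.

**Theorem 1.** *Suppose that (A1) and (A2) hold, that at most $q\le n$ errors are nonzero, and that $1/(16n)\le\lambda\le1/16$. Algorithm 1 uses $O(n^2p^2B^2\ell)$ arithmetic operations, and*

$$E\sup_{0<\epsilon\le1}\epsilon N(\epsilon)\le C\ell^2\Big(\lambda q+\frac p\lambda+p\ell^2\Big). \tag{5}$$

*In particular, with the default $\lambda$ and any number of nonzero errors,*

$$E\sup_{0<\epsilon\le1}\epsilon N(\epsilon)\le C\ell^2\sqrt{pn}. \tag{6}$$

The following corollaries use the default $\lambda$. The first concerns the model of [9] with symmetric errors.

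**Corollary 1.** *Assume (A2). Let $e_i=\xi_i/w_i^{*2}$ with i.i.d. symmetric $\xi_i$, where $w_i^*=1$ outside $\mathcal O$ and $0<w_i^*\le a$ on $\mathcal O$. For $t\ge2^{-B}$, let $\widehat{\mathcal O}=\{i:|y_i-\mathbf x_i'\widehat{\boldsymbol\beta}|>t\}$. Then*

$$E|\widehat{\mathcal O}\,\triangle\,\mathcal O|\le nP(|\xi_1|>t/2)+|\mathcal O|\,P(|\xi_1|\le2ta^2)+C\ell^2\sqrt{pn}.$$

Suppose that $\xi_1$ has a fixed law with no atom at zero, that $a\to0$, and that $p\ell^4=o(n)$. With $t=1/a$, the expected fraction of misclassified observations tends to zero, uniformly over outlier sets and over designs satisfying (A2).

To estimate the coefficients in norm, the normal observations must identify them. No corresponding condition is needed for the outliers.

**Corollary 2.** *Assume (A1) and (A2), and regard the $|e_i|$ as fixed. Let $\|\cdot\|$ be a norm, $\sigma\ge2^{-B}$ and $\gamma>0$. Suppose that for every $\mathbf u$, at least $\gamma n$ observations satisfy both $|e_i|\le\sigma$ and $|\mathbf x_i'\mathbf u|\ge\|\mathbf u\|$. Then*

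$$E\min\big\{1,\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|/\sigma\big\}\le\frac{C\ell^2}{\gamma}\sqrt{\frac pn}.$$

Under this condition, the rate $\sqrt{p/n}$ survives up to logarithms even if 99% of the observations are symmetric outliers at adversarial leverage points. The algorithm is not told $\sigma$, $\gamma$ or the norm.

**Corollary 3.** *Assume (A1), and let $b\ge1$ be an integer. Let the $\mathbf x_i$ be integer vectors of norm at most $2^b$. Let the coordinates of $\boldsymbol\beta^*$ be fractions with numerators and denominators bounded by $2^b$. Suppose that the rows with $e_i=0$ still span $\mathbb R^p$ after any $k$ of them are deleted. Run Algorithm 1 with $B=(p+2)(b+1)$, and round each coordinate to the nearest fraction with denominator at most $2^b$. With probability at least $1-C\ell^2\sqrt{pn}/k$, this recovers $\boldsymbol\beta^*$, and hence every error, exactly.*

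## 4. LOWER BOUNDS

### 4.1 Arbitrary estimators

**Theorem 2.** *Let $Cp\le q\le n$ and $4^B\ge p$. There are a design with $\|\mathbf x_i\|_2\le1$ and independent symmetric errors, at most $q$ of them nonzero, such that for every estimator and every $\epsilon\in(0,1]$,*

$$\max_{\boldsymbol\beta^*\in\{0,1\}^p}EN(\epsilon)\ge c\min\{q,\sqrt{pq}/\epsilon\}.$$

*For $\epsilon=1$, the bound holds even if only observations with $e_i=0$ are counted.*

Taking $q=n$ shows that the default estimator is minimax optimal for all $\epsilon$ at once, up to a factor of order $\ell^2$. Unlimited computation could save at most this factor.

### 4.2 Pre-assigned weights

Consider polynomial regression at geometrically spaced points,

$$\mathbf x_i=(1,g^i,g^{2i},\dots,g^{(p-1)i})',\qquad g=(2n)^3. \tag{7}$$

**Theorem 3.** *For the design (7) and any fixed weights $w_i\ge0$, not all zero, there is a set $\mathcal O$ with $|\mathcal O|\le n/p+1$ that has the following property. Suppose that the errors satisfy (A1) and are nonzero exactly on $\mathcal O$. With probability at least $1/2$, every minimizer $\widetilde{\boldsymbol\beta}$ of $\sum_iw_i|y_i-\mathbf x_i'\boldsymbol\beta|$ has $\mathbf x_i'\widetilde{\boldsymbol\beta}\ne\mathbf x_i'\boldsymbol\beta^*$ for at least $n-p+1$ observations.*

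By scale equivariance, these fitting errors grow in proportion to the outliers.

For comparison, take $p=\lfloor\sqrt n\rfloor$ and $\boldsymbol\beta^*\in\{0,1\}^p$. Every choice of pre-assigned weights fails under some set of $O(\sqrt n)$ outliers. On the same design $\ell=O(\log n)$, and any $p$ rows are independent. By Corollary 3, SWLAD recovers $\boldsymbol\beta^*$ with probability tending to one under any set of at most $n-n^{3/4}\log^3n$ symmetric outliers.

## 5. DISCUSSION

For symmetric errors, Theorems 1–3 confirm the view of [9] that weights should be learned with the fit. Pre-assigned weights can fail at an outlier fraction of order $1/p$. Learned weights attain the minimax accuracy up to logarithms, with polynomially many operations and no restriction on that fraction.

The results concern SWLAD and do not analyze the alternating algorithm of [9]. They rely on symmetry, so they do not cover one-sided mean shifts. The constants were chosen to simplify the proof, and we make no claim about performance at small sample sizes. It remains to determine whether the logarithms can be removed, and whether a comparable result holds when the errors only have median zero.

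## 6. PROOFS

For a criterion of the form (2), write $\|\mathbf v\|_{\boldsymbol\beta}^2=\mathbf v'\mathbf H(\boldsymbol\beta)\mathbf v$ and

$$D=L(\boldsymbol\beta^*)-\min L,\qquad \Delta(\boldsymbol\beta)=L(\boldsymbol\beta^*)-L(\boldsymbol\beta)-\nabla L(\boldsymbol\beta)'(\boldsymbol\beta^*-\boldsymbol\beta).$$

**Lemma 1.** *Let $\nu=\nu(\boldsymbol\beta)$.*

(i) *If $\nu\le1/2$, then $\min L\ge L(\boldsymbol\beta)-\nu^2$.*

(ii) *If $\nu\le1/3$, one Newton step from $\boldsymbol\beta$ gives a decrement of at most $2\nu^2$.*

(iii) *If $\nu\le1/4$, then $\Delta(\boldsymbol\beta)\le2D+1/4$ and $\|\boldsymbol\beta^*-\boldsymbol\beta\|_{\boldsymbol\beta}\le4D+1$.*

*Proof.* Let $d=\|\mathbf v\|_{\boldsymbol\beta}$. Since $\mu_i\ge1$, each term of (3) satisfies $|\mathbf x_i'\mathbf v|\le d(s+|\widetilde y_{is}-\mathbf x_i'\boldsymbol\beta|)$. Therefore

$$(1+d)^{-2}\mathbf H(\boldsymbol\beta)\preceq\mathbf H(\boldsymbol\beta+\mathbf v)\preceq(1-d)^{-2}\mathbf H(\boldsymbol\beta), \tag{8}$$

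where the upper bound requires $d<1$. Integrating the lower bound gives

$$L(\boldsymbol\beta+\mathbf v)-L(\boldsymbol\beta)-\nabla L(\boldsymbol\beta)'\mathbf v\ge\int_0^1\frac{(1-\tau)d^2}{(1+\tau d)^2}\,d\tau=\rho(d). \tag{9}$$

For $0\le\nu\le1/2$,

$$\min_{d\ge0}\{\rho(d)-\nu d\}=\nu+\log(1-\nu)\ge-\nu^2. \tag{10}$$

These two inequalities prove (i).

For the Newton step $\mathbf v$ we have $d=\nu$, and the new gradient is $\int_0^1\{\mathbf H(\boldsymbol\beta+\tau\mathbf v)-\mathbf H(\boldsymbol\beta)\}\mathbf v\,d\tau$. By (8), its norm with respect to $\mathbf H(\boldsymbol\beta)^{-1}$ is at most

$$\nu\int_0^1\{(1-\tau\nu)^{-2}-1\}\,d\tau=\frac{\nu^2}{1-\nu}.$$

Passing to the new Hessian multiplies this by at most $1+\nu$, which proves (ii).

Finally, take $\mathbf v=\boldsymbol\beta^*-\boldsymbol\beta$. By (9), and by (10) at $\nu=1/2$, we have $d\le2\Delta+1/2$. Under the hypothesis of (iii), also $\Delta\le D+d/4$. Combining these gives (iii). □

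*Proof of Theorem 1.* Before each admission the decrement is at most $1/M$. Adding a term increases the Hessian. By (4), the decrement just after an admission is therefore at most

$$1/M+\sqrt\lambda\,|\rho'(r)|\le1/3,\qquad r=(\widetilde y_{is}-\mathbf x_i'\widehat{\boldsymbol\beta})/s. \tag{11}$$

By Lemma 1(ii), $O(\ell)$ Newton steps suffice. Each Newton step, and each search in step 2, costs $O(Tp^2)$ operations. At most $T$ pairs are examined, which gives the operation count.

For the rest of the proof, condition on $|e_1|,\dots,|e_n|$. We use $M\ge16(nB)^4$ without further comment.

*Step 1: A reference run with independent responses.* Call a pair $(i,s)$

- *coarse* if $|e_i|\le s/M^2$;
- *critical* if $s/M^2<|e_i|\le2M^2s$;
- *fine* if $|e_i|>2M^2s$.

Consecutive scales have ratio $2M^4$. Each observation thus has at most one critical pair, and there are at most $q$ critical pairs in all.

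Attach to every pair independent variables $A_{is}\sim\mathrm{Unif}[M^2,2M^2]$ and $U^0_{is}\sim\mathrm{Unif}[-1,1)$. The *reference run* is Algorithm 1 with two changes. It admits an examined pair if $|e_i|\le A_{is}s$, and it uses the responses

$$\widetilde y_{is}=\mathbf x_i'\boldsymbol\beta^*+sU^0_{is}/M+e_i\,\mathbf 1\{(i,s)\text{ is critical}\}. \tag{12}$$

Fine pairs are never admitted, and (11) remains valid.

The sign of $e_i$ appears in at most one of the responses (12). Given the labels, all the variables $A_{is}$ and $\widetilde y_{is}$ are therefore independent, and each $\widetilde y_{is}-\mathbf x_i'\boldsymbol\beta^*$ is symmetric. The next pair to be examined is determined by the labels and the variables of the pairs already examined. Conditionally on this past, its own variables keep their original joint distribution.

*Step 2: The true coefficient nearly minimizes the criterion.* Let $D_t$ be the value of $D$ after $t$ examinations in the reference run, kept constant after termination. By (A2), $D_0\le1/2$.

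Suppose that $(i,s)$ is admitted at examination $t+1$. Let $\widehat{\boldsymbol\beta}$ be the fit before the update, define $r$ as in (11), and put $r^*=(\widetilde y_{is}-\mathbf x_i'\boldsymbol\beta^*)/s$. Applying Lemma 1(i) and (11) to the new criterion gives

$$D_{t+1}-D_t\le\mu_i\{\rho(r^*)-\rho(r)\}+2\lambda\rho'(r)^2+2/M^2. \tag{13}$$

For a coarse pair, $\rho(r^*)\le1/(2M^2)$. Moreover $\rho'^2\le2\rho$, so $2\lambda\rho'(r)^2\le\mu_i\rho(r)$. The right side of (13) is then at most $(\mu_i/2+2)/M^2\le1/M$.

For a critical pair, $r-r^*$ is determined by the past. Given the past and the admission, $r^*$ is symmetric. Since $\rho$ is even and convex, $\rho(r^*)-\rho(r)$ has nonpositive conditional mean. The conditional mean of (13) is thus at most $2\lambda+1/M$.

Summing over examinations gives, for every $t\le T$,

$$ED_t\le1/2+2\lambda q+T/M\le1+2\lambda q. \tag{14}$$

Let $d_t=\|\boldsymbol\beta^*-\widehat{\boldsymbol\beta}\|_{\widehat{\boldsymbol\beta}}$ after $t$ examinations, and let $\Delta$ be the final value of $\Delta(\widehat{\boldsymbol\beta})$. By (14) and Lemma 1(iii),

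$$Ed_t\le6n,\qquad E\Delta\le3+4\lambda q,\qquad P(d_T>M)\le1/n. \tag{15}$$

*Step 3: The reference run agrees with Algorithm 1.* For a coarse pair, let $U_{is}$ be $U^0_{is}-Me_i/s$, reduced modulo 2 to $[-1,1)$. For other pairs, let $U_{is}=U^0_{is}$. Given the errors and labels, the $U_{is}$ are independent and uniform. We may therefore run Algorithm 1 with the variables $(A_{is},U_{is})$.

For a critical pair, $y_i+sU_{is}/M$ equals (12). For a coarse pair the two are equal unless the reduction modulo 2 changes the value. This has probability $M|e_i|/(2s)\le1/(2M)$.

Next consider examination $t+1$ of the reference run, and put $z=\mathbf x_i'(\boldsymbol\beta^*-\widehat{\boldsymbol\beta})$. By (4) and the Cauchy–Schwarz inequality, $|z|/s\le d_t/4$. The tests $|e_i+z|\le A_{is}s$ and $|e_i|\le A_{is}s$ can disagree only if $A_{is}$ lies within $|z|/s$ of $|e_i|/s$. This has conditional probability at most $d_t/M^2$.

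If none of these exceptional events occurs, the two runs coincide by induction. By (15), they differ with probability at most

$$T\Big(\frac1{2M}+\frac{6n}{M^2}\Big)\le\frac1n.$$

Since $\epsilon N(\epsilon)\le n$, this event and the event $d_T>M$ together contribute at most 2 to (5). It remains to analyze the reference run on the event $d_T\le M$.

*Step 4: Few badly fitted observations have matching labels.* Let $\widehat{\boldsymbol\beta}$ and $\mathbf H=\mathbf H(\widehat{\boldsymbol\beta})$ be the final values. Put $\mathbf u=\widehat{\boldsymbol\beta}-\boldsymbol\beta^*$ and $z_i=\mathbf x_i'\mathbf u$. Fix $\mu\in\{1,2,4,\dots,2^{\ell-1}\}$, and define

$$S=\{i:|z_i|\ge\bar e_i/\mu\},\qquad h_i=\mu\big(\mathbf x_i'\mathbf H^{-1}\mathbf x_i/\lambda\big)^{1/2},\qquad \theta_i=\max(h_i,|z_i|,\bar e_i).$$

Then $|S|=N(1/\mu)$. By (A2) and (3), $\mathbf x_i'\mathbf H^{-1}\mathbf x_i\le16^B$. Hence $h_i\le M4^B$ and $|z_i|\le M4^B$. For $i\in S$ it follows that

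$$2^{-B}\le\theta_i\le M^24^B=2^{K-1}.$$

The Johnson–Lindenstrauss lemma [15] states that any $n$ Euclidean vectors admit a linear map into $\mathbb R^{m}$, with $m=\lceil C\ell\rceil$, that multiplies each of their norms by a factor in $[1,2]$. Thus there is an $m\times p$ matrix $\mathbf V$ with $h_i\le\|\mathbf V\mathbf x_i\|_2\le2h_i$ for all $i$. For $i\in S$, define

$$\kappa_i=\min\big\{\kappa\in\{-B,\dots,K\}:\ 2^\kappa\ge\max(\|\mathbf V\mathbf x_i\|_2,|\mathbf x_i'\mathbf u|,\bar e_i)\big\} \tag{16}$$

and $s_i=2^{\kappa_i}$. Then $\theta_i\le s_i\le4\theta_i$. Let

$$G=\{i\in S:\ \mu_i=\mu,\ \phi_i\equiv\kappa_i\ (\mathrm{mod}\ J)\}.$$

For $i\in G$, the pair $(i,s_i)$ was in the pool. It satisfies (4) at termination because $s_i\ge h_i$, so it has been examined. It was admitted because $|e_i|\le s_i$.

On the segment from $\widehat{\boldsymbol\beta}$ to $\boldsymbol\beta^*$, the absolute residual of this pair is at most $|e_i|+s_i/M+|z_i|\le3s_i$. Consequently, on that whole segment,

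$$\mathbf H(\boldsymbol\beta)\succeq\frac{\mu}{256}\sum_{i\in G}\frac{\mathbf x_i\mathbf x_i'}{\theta_i^2}. \tag{17}$$

We use (17) twice: first at $\widehat{\boldsymbol\beta}$, taking the trace against $\mathbf H^{-1}$, and then in Taylor's formula for $\Delta$. This gives

$$\sum_{i\in G}\frac{h_i^2}{\theta_i^2}\le\frac{256\mu p}{\lambda},\qquad \sum_{i\in G}\frac{z_i^2}{\theta_i^2}\le\frac{512\Delta}{\mu}.$$

Every $i\in S$ satisfies $h_i=\theta_i$ or $\mu|z_i|\ge\theta_i$. Therefore

$$|G|\le\sum_{i\in G}\frac{h_i^2+\mu^2z_i^2}{\theta_i^2}\le\mu\Big(\frac{256p}{\lambda}+512\Delta\Big). \tag{18}$$

*Step 5: The matching observations are representative.* The set $S$ and the integers $\kappa_i$ depend on the labels, so we need a uniform bound. Let $\mathcal F$ be the family of all triples $(\mu,S,(\kappa_i)_{i\in S})$ obtained as $\mu$ ranges over its $\ell$ values and $(\mathbf V,\mathbf u)$ ranges over $\mathbb R^{m\times p}\times\mathbb R^p$. Here we set $\kappa_i=K$ if the set in (16) is empty. This family does not depend on the labels.

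For fixed $\mu$, a triple is determined by the signs of the polynomials

$$\|\mathbf V\mathbf x_i\|_2^2-4^\kappa,\qquad(\mathbf x_i'\mathbf u)^2-4^\kappa,\qquad(\mathbf x_i'\mathbf u)^2-\bar e_i^2/\mu^2,$$

where $1\le i\le n$ and $-B\le\kappa\le K$. These are at most $2^{C\ell}$ polynomials of degree at most two in $(m+1)p$ variables. For $R\ge v\ge2$, any $R$ such polynomials in $v$ variables have at most $(100R/v)^v$ sign patterns [16, Theorem 6.2.1]. Repeating polynomials if $R<v$, we obtain

$$\log|\mathcal F|\le Cp\ell^2.$$

For a fixed triple, $|G|$ is binomial with $|S|$ trials and success probability $1/(J\ell)$. Since $1-e^{-1}\ge1/2$,

$$E\exp\Big(\frac{|S|}{2J\ell}-|G|\Big)\le1.$$

Let $Z=\max_{\mathcal F}\{|S|/(2J\ell)-|G|\}$. Taking $\mathbf u=\mathbf 0$ shows that $Z\ge0$. By Jensen's inequality, $EZ\le\log|\mathcal F|$. Together with (18), the definition of $Z$ gives, simultaneously for all $\mu$,

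$$\frac{N(1/\mu)}{\mu}\le2J\ell\Big(\frac{256p}{\lambda}+512\Delta+Z\Big).$$

The function $N$ is nonincreasing and $2^{\ell-1}\ge n$. Hence

$$\sup_{0<\epsilon\le1}\epsilon N(\epsilon)\le1+2\max_\mu\frac{N(1/\mu)}{\mu}.$$

Taking expectations and using (15) proves (5).

For (6), take $q=n$ and the default $\lambda$. If $p\ell^4\le n$, then $p\ell^2\le\sqrt{pn}$ and (5) applies. Otherwise $\epsilon N(\epsilon)\le n\le\ell^2\sqrt{pn}$. □

*Proof of Corollary 1.* Consider an observation not counted by $N(1/2)$. Its absolute residual is at most $t$ if $|e_i|\le t/2$, and exceeds $t$ if $|e_i|>2t$. It can thus be misclassified only if $i\notin\mathcal O$ and $|\xi_i|>t/2$, or if $i\in\mathcal O$ and $|\xi_i|\le2ta^2$. Now apply (6). □

*Proof of Corollary 2.* Put $\epsilon=\min\{1,\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|/\sigma\}$. If $\epsilon>0$, the hypothesis gives $N(\epsilon)\ge\gamma n$. Thus $\gamma n\epsilon$ is at most the supremum in (6). □

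*Proof of Corollary 3.* Condition (A2) holds. By (6) and Markov's inequality, $N(1)\le k$ with the stated probability. On that event, there are $p$ linearly independent error-free rows with $|\mathbf x_i'(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)|<2^{-B}$.

Their determinant is a nonzero integer. By Hadamard's inequality, their cofactors are at most $2^{b(p-1)}$ in absolute value. Therefore

$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\le p\,2^{b(p-1)-B}<2^{-2b-1}.$$

Distinct fractions with denominators at most $2^b$ differ by at least $2^{-2b}$. The rounding, which can be done by continued fractions, thus returns $\boldsymbol\beta^*$. □

*Proof of Theorem 2.* Let $r=\lfloor q/p\rfloor$. Form $p$ blocks of $r$ rows, with every row of block $j$ equal to the $j$th unit vector. Give all remaining observations $\mathbf x_i=\mathbf 0$ and $e_i=0$. Within the blocks, use independent two-sided geometric errors, a type of law also used in [2]:

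$$P(e_i=k)=\tanh(\alpha/2)\,e^{-\alpha|k|},\qquad k\in\mathbb Z,\qquad\alpha=\frac1{2\sqrt r}.$$

The Kullback–Leibler divergence between this law and its unit shift is $\alpha\tanh(\alpha/2)\le\alpha^2/2$. By Pinsker's inequality, the laws of block $j$ under $\beta_j^*=0$ and $\beta_j^*=1$ are within $1/4$ in total variation. Draw $\boldsymbol\beta^*$ uniformly from $\{0,1\}^p$. The blocks are independent, so every estimator satisfies $P(|\widehat\beta_j-\beta_j^*|\ge1/2)\ge3/8$.

For integers $k\ge0$, direct summation gives $P(|e_i|>k)\le e^{-\alpha(k+1/2)}$. Therefore

$$\pi:=P\{|e_i|\le1/(2\epsilon)\}\ge1-e^{-\alpha/(4\epsilon)}\ge c\min(1,\alpha/\epsilon).$$

If $q/p$ exceeds a suitable constant, then $r\pi\ge32$. By Chebyshev's inequality, with probability at least $7/8$, block $j$ contains at least $r\pi/2$ observations with $|e_i|\le1/(2\epsilon)$. All of these are counted by $N(\epsilon)$ when $|\widehat\beta_j-\beta_j^*|\ge1/2$.

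Both events occur with probability at least $1/4$. The Bayes risk is thus at least $pr\pi/8\ge c\min\{q,\sqrt{pq}/\epsilon\}$. For $\epsilon=1$, the observations just counted have $e_i=0$. □

*Proof of Theorem 3.* For $0\le j<p$, put

$$m_j=\max_iw_ig^{ij},\qquad\mathcal O_j=\{i:w_ig^{ij}\ge m_j/(2n)\}.$$

Suppose that $j<j'$, $i\in\mathcal O_j$ and $i'\in\mathcal O_{j'}$. Then

$$w_ig^{ij}\,w_{i'}g^{i'j'}\ge\frac{m_jm_{j'}}{(2n)^2}\ge\frac{w_{i'}g^{i'j}\,w_ig^{ij'}}{(2n)^2}.$$

Hence $g^{(i'-i)(j'-j)}\ge(2n)^{-2}>g^{-1}$, which forces $i'\ge i$. It follows that $\sum_j(|\mathcal O_j|-1)\le n-1$. Choose $j$ with $|\mathcal O_j|\le n/p+1$, and set $\mathcal O=\mathcal O_j$.

Consider the two directional derivatives of the weighted LAD criterion at $\boldsymbol\beta^*$ along the coefficient of degree $j$. The smaller one equals

$$\sum_{i\notin\mathcal O}w_ig^{ij}-\Big|\sum_{i\in\mathcal O}w_ig^{ij}\,\mathrm{sign}(e_i)\Big|.$$

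The first sum is at most $m_j/2$. The second sum contains a term of size $m_j$. Conditioning on all its other signs shows that its absolute value is at least $m_j$ with probability at least $1/2$.

On this event $\boldsymbol\beta^*$ is not a minimizer. For any minimizer, the values $\mathbf x_i'(\widetilde{\boldsymbol\beta}-\boldsymbol\beta^*)$ are therefore those of a nonzero polynomial of degree below $p$ at $n$ distinct points. At most $p-1$ of them vanish. □

## REFERENCES

[1] Abernethy, J., Hazan, E., and Rakhlin, A. Competing in the dark: an efficient algorithm for bandit linear optimization. *Conference on Learning Theory*, 2008.

[2] Chen, H. and d'Orsi, T. On the well-spread property and its relation to linear regression. *Conference on Learning Theory*, 2022. arXiv:2206.08092.

[3] Chen, S., Koehler, F., Moitra, A., and Yau, M. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. *IEEE Symposium on Foundations of Computer Science*, 2021.

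[4] Compton, S. and Schramm, T. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

[5] Diakonikolas, I., Park, J., and Tzamos, C. ReLU regression with Massart noise. *Advances in Neural Information Processing Systems*, 2021. arXiv:2109.04623.

[6] d'Orsi, T., Novikov, G., and Steurer, D. Consistent regression when oblivious outliers overwhelm. *International Conference on Machine Learning*, 2021. arXiv:2009.14774.

[7] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Preserving statistical validity in adaptive data analysis. *ACM Symposium on Theory of Computing*, 2015.

[8] Fair, R. C. On the robust estimation of econometric models. *Annals of Economic and Social Measurement*, 3:667–677, 1974.

[9] Gao, X. and Feng, Y. Penalized weighted least absolute deviation regression. *Statistics and Its Interface*, 11:79–89, 2018.

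[10] Giloni, A., Simonoff, J. S., and Sengupta, B. Robust weighted LAD regression. *Computational Statistics & Data Analysis*, 50:3124–3140, 2006.

[11] Hardt, M. and Moitra, A. Algorithms and hardness for robust subspace recovery. *Conference on Learning Theory*, 2013.

[12] He, J., Zhou, D., Zhang, T., and Gu, Q. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *Advances in Neural Information Processing Systems*, 2022.

[13] Hochbaum, D. S. and Maass, W. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32:130–136, 1985.

[14] Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. *ACM Symposium on Theory of Computing*, 2022.

[15] Johnson, W. B. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.

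[16] Matoušek, J. *Lectures on Discrete Geometry*. Springer, 2002.

[17] Nesterov, Y. and Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[18] Pensia, A., Jog, V., and Loh, P.-L. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976, 2020.
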